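# A square-root law for nonexpansive recursions of polylogarithmic dimension and application to banded monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations are needed to solve monotone equations with a narrow band. The main class is the block bidiagonal system $t_i=\phi_i(t_{i-1})$, $i=1,\dots,m$, with nonexpansive maps $\phi_i$ on $\mathbb R^d$. Given a bound $R$ on the solution, a randomized algorithm reaches accuracy $\varepsilon$ with $O(d\sqrt m\,\ln^5(2mdR/\varepsilon))$ evaluations of the system and its Jacobian. No strict contraction or smoothness is assumed. Conversely, for each $c>6$, blocks of size at most $(\ln m)^c$ force every randomized method to use $m^{1/2-3/c-o(1)}$ rounds, even at constant accuracy and with polynomially many evaluations per round. Thus $1/2$ is the optimal exponent for polylogarithmic block size when Jacobians are available. A similar lower bound is proved for strongly convex, block tridiagonal signal smoothing problems. All bounds count evaluations and not arithmetic operations.

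**Keywords:** banded systems, evaluation complexity, monotone equations, nonexpansive maps, parallel-in-time methods

**MSC classification:** 65H10, 65Y20, 47H05, 47H09, 90C60

## 1 | INTRODUCTION

Consider the problem

$$G(t)=0,\qquad t\in B, \tag{1}$$

where $G:\mathbb R^n\to\mathbb R^n$ is monotone and Lipschitz continuous and $B$ is closed and convex. Kumam et al. [1] combine a hybrid conjugate gradient direction with the projection step of Solodov and Svaiter [2], and prove convergence without a rate. Eight of their ten test problems are diagonal, bidiagonal or tridiagonal, and the reported iteration counts change little between $n=10^3$ and $n=10^5$. This raises a basic question: does a narrow band allow (1) to be solved with a number of evaluations that is almost independent of the dimension and the conditioning?

For affine maps it does, because a banded matrix is recovered from a number of products proportional to its bandwidth [3]. For nonlinear maps, the general guarantees grow polynomially with the inverse tolerance or the condition number [4], or at least linearly with $n$ [5].

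We first study the simplest coupled case. Let $n=md$, write $t=(t_1,\dots,t_m)$ with $t_i\in\mathbb R^d$, and let $G=(g_1,\dots,g_m)$ be given by

$$g_i(t):=t_i-\phi_i(t_{i-1}),\qquad i=1,\dots,m. \tag{2}$$

Here $t_0=0$, the map $\phi_1$ is constant, and every $\phi_i$ is nonexpansive in the Euclidean norm. Since $I-G$ is nonexpansive, $G$ is monotone and 2-Lipschitz. Its unique zero $t^*$ is the trajectory of the recursion. Problem 9 of [1] takes this form when its $i$th equation is solved for $t_i$.

Forward substitution solves (2) with $m$ successive evaluations. Parareal [6] and parallel Newton methods [7] aim to use fewer, under additional smoothness or stability assumptions. Kung [8] limited the speedup for exact evaluation of rational recurrences, by a degree argument that does not address approximate solutions of stable recursions. The parallel lower bounds of Nemirovski [9] and Bubeck et al. [10] reach about $n^{1/3}$ and $n^{1/2}$ rounds, but use dense hidden directions. Dong et al. [11] minimize sums of low-dimensional convex functions with nearly linearly many queries to single terms, which leaves the number of rounds undetermined.

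We prove the following, with $B=\mathbb R^n$.

- A randomized method solves (2) with $d\sqrt m$ evaluations of $G$ and its Jacobian, up to logarithmic factors (Theorem 1).
- For $c>6$ and $d\le(\ln m)^c$, every method for (2) needs $m^{1/2-3/c-o(1)}$ rounds of polynomially many evaluations in the worst case (Theorem 2).
- For $c>3$ and $d\le(\ln m)^c$, block tridiagonal gradient systems with condition number $O(n^2)$ need $m^{1/2-1/(c-1)-o(1)}$ such rounds (Theorem 3).

In particular, no derivative-free or Newton-type method has an evaluation bound polynomial in the bandwidth, $\ln n$ and $\ln(1/\varepsilon)$. We make no optimality claim for fixed block size.

Sections 2 and 3 give the algorithm and its analysis. Section 4 proves the lower bound for (2), Section 5 treats signal smoothing, and Section 6 concludes.

## 2 | ALGORITHM

**Definition 1.** An *evaluation* of (2) at $t$ returns $G(t)$ and each Jacobian $\phi_i'(t_{i-1})$ that exists. A *round* is a set of evaluations whose points are all chosen before any of their answers is seen.

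One evaluation therefore samples every $\phi_i$ at a separately chosen point. We assume:

**N1** Each $\phi_i$ is nonexpansive on $\mathbb R^d$.

**N2** A number $R$ with $\max_i\|t_i^*\|\le R$ is known, and the tolerance satisfies $0<\varepsilon\le R$.

Let $\Pi(y)=y$ for $\|y\|\le R$, and $\Pi(y)=(2R-R^2/\|y\|)\,y/\|y\|$ otherwise. This map is $C^1$ and nonexpansive. Replacing $\phi_i$ by $\Pi\circ\phi_i$ preserves $t^*$, so we may assume $\|\phi_i\|\le2R$.

Let $\xi$ be uniform in the unit ball of $\mathbb R^d$, and put $\phi_i^r(y):=\mathbb E\,\phi_i(y+r\xi)$. We follow the smoothed recursion while $r$ decreases. The new trajectory stays so close to the old one that it can be computed from samples drawn in advance. Smoothing and the reuse of nearby samples appear in parallel optimization in [10, 12], and the recursive estimator below is of the type used in [13, 14].

For a sufficiently large absolute constant $C_0$, set

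$$\Lambda:=C_0\ln\frac{2mdR}{\varepsilon},\quad K:=\lceil8\Lambda^2\rceil,\quad \theta:=\frac1{6d\Lambda\sqrt m},\quad T:=\lceil\Lambda/\theta\rceil,$$

$$q:=\sqrt{1-\theta},\qquad \rho_k:=2Rq^k,\qquad r_k:=d\rho_k .$$

All variables $\xi,\xi_j$ below are fresh independent copies of $\xi$, and all $\alpha_j$ are independent and uniform in $[0,1]$. Put $z_0^{(k)}=0$ and

$$z_i^{(0)}:=\phi_i\big(z_{i-1}^{(0)}+r_0\xi\big). \tag{3}$$

For $k\ge0$ write $s_i^{(k)}:=z_i^{(k+1)}-z_i^{(k)}$. With $y=z_{i-1}^{(k)}$ and $p_j=s_{i-1}^{(k)}-(r_k-r_{k+1})\xi_j$, define

$$z_i^{(k+1)}:=z_i^{(k)}+\frac1K\sum_{j=1}^K\phi_i'(y+r_k\xi_j+\alpha_jp_j)\,p_j+\theta\Big(\phi_i(y+r_k\xi)-z_i^{(k)}\Big). \tag{4}$$

Given $\alpha_j$, the argument of $\phi_i'$ is uniform in the ball with center $y+\alpha_js_{i-1}^{(k)}$ and radius $(1-\alpha_j)r_k+\alpha_jr_{k+1}$. This point determines $\xi_j$. By Rademacher's theorem, the Jacobian exists there almost surely.

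**Algorithm 1**

**Step 0.** Set $k:=-1$, $z^{(-1)}:=0$, $r_{-1}:=r_0$ and $\rho_{-1}:=\rho_0$.

**Step 1.** For every $i$, draw $K+1$ lists. Each list has $\lceil3\Lambda\rceil$ independent uniform points of the ball with center $z_{i-1}^{(k)}$ and radius $r_k+\rho_k$. Evaluate $\phi_i$ and $\phi_i'$ at all these points in one round.

**Step 2.** For $i=1,\dots,m$, compute $z_i^{(k+1)}$ by (3) if $k=-1$ and by (4) otherwise. After $\alpha_j$ is drawn, each term requires a uniform point of a known ball. Take the first point of that term's list which lies in this ball. If the ball is not contained in the ball of Step 1, or the list has no such point, stop with failure.

**Step 3.** If $k=T$, return $z^{(T)}$. Otherwise set $k:=k+1$ and go to Step 1.

*Remark 1.* Step 2 makes no evaluation. Its arithmetic cost is polynomial, but it is sequential in $i$.

## 3 | CONVERGENCE ANALYSIS

We first analyze (3)–(4) with independent draws and return to the lists at the end. The following device is due to Pinelis [15].

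**Lemma 1.** *Let $v$ be a fixed vector and $X$ a random vector with $\mathbb EX=0$ and $\|X\|\le1$. Then*

$$\mathbb E\cosh\|v+X\|\le e^{\mathbb E\|X\|^2}\cosh\|v\|.$$

*Also, $\cosh\sqrt{a+a'}\le e^{a'}\cosh\sqrt a$ for $a,a'\ge0$.*

*Proof.* The function $F(v)=\cosh\|v\|$ satisfies $\nabla^2F\preceq F\cdot I$ and $F(v+uX)\le e^uF(v)$ for $u\ge0$. Taylor's formula and $\int_0^1(1-u)e^u\,du<1$ give the first claim. The second holds because the derivative of $\ln\cosh\sqrt a$ is at most $1/2$. □

The next lemma shows that all $m$ blocks move slowly.

**Lemma 2.** *With probability at least $1-6(T+1)e^{-\Lambda}$, we have $\|s_i^{(k)}\|\le\rho_k$ for all $i\le m$ and $0\le k\le T$.*

*Proof.* Let $\mathcal F_i$ be generated by the draws at positions $1,\dots,i$ in **all** iterations. Because (2) is triangular, the whole sequence $(z_{i-1}^{(k)})_k$ is $\mathcal F_{i-1}$-measurable.

Condition on $\mathcal F_{i-1}$. Let $\Delta_i^{(k)}$ be the mean of one Jacobian term $\phi_i'(\cdot)p_j$ in (4), and let $W_i^{(k)}$ be its mean squared deviation. Integration in $\alpha_j$ and Fubini's theorem give

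$$\Delta_i^{(k)}=\phi_i^{r_{k+1}}\big(z_{i-1}^{(k+1)}\big)-\phi_i^{r_k}\big(z_{i-1}^{(k)}\big).$$

Since $\|\phi_i'\|\le1$, $\mathbb E\xi=0$ and $r_k-r_{k+1}\le\theta r_k$,

$$\|\Delta_i^{(k)}\|^2+W_i^{(k)}\le\|s_{i-1}^{(k)}\|^2+\theta^2r_k^2. \tag{5}$$

Fix $i$ and put $e^{(k)}=z_i^{(k)}-\phi_i^{r_k}(z_{i-1}^{(k)})$. Let $\nu^{(k)}$ be the average in (4) minus its mean, and let $\zeta^{(k)}=\phi_i(y+r_k\xi)-\phi_i^{r_k}(y)$. Then

$$e^{(k+1)}=q^2e^{(k)}+\nu^{(k)}+\theta\zeta^{(k)},\qquad s_i^{(k)}=\Delta_i^{(k)}+e^{(k+1)}-e^{(k)}.$$

Consequently,

$$s_i^{(k)}=\Delta_i^{(k)}+\sum_{l=0}^kc_l\big(\nu^{(l)}+\theta\zeta^{(l)}\big)-\theta q^{2k}e^{(0)}, \tag{6}$$

where $c_k=1$ and $c_l=-\theta q^{2(k-1-l)}$ for $l<k$. For $l<k$ we have $|c_l|r_l=\theta q^{k-l-2}r_k$. Hence

$$|c_l|r_l\le r_k,\qquad \sum_{l\le k}c_l^2r_l^2\le2r_k^2. \tag{7}$$

Define

$$Z_i^{(k)}:=\Big(\|s_i^{(k)}\|^2+\sum_{j\le i}W_j^{(k)}\Big)^{1/2}.$$

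Let $I$ be the first $i$ with $Z_i^{(k)}>\rho_k$ for some $k\le T$, and let $I=m$ if there is none. The event $\{I\ge i\}$ belongs to $\mathcal F_{i-1}$. On this event, (5) and $\theta r_l\le\rho_l$ give

$$\|s_{i-1}^{(l)}\|\le\rho_l,\qquad \sum_{j\le i}W_j^{(l)}\le2\rho_l^2\qquad(l\le T). \tag{8}$$

Fix $k$ and put $\lambda=\Lambda/\rho_k$. Split each $\nu^{(l)}$ in (6) into its $K$ terms. Conditionally on $\mathcal F_{i-1}$, the random summands in (6) are independent and have mean zero. We have $\|\zeta^{(l)}\|\le2r_l$ and $\|e^{(0)}\|\le2r_0$. On $\{I\ge i\}$, relations (7) and (8) therefore bound each summand by $\max\{4\rho_k/K,\,2\theta r_k\}\le1/\lambda$.

Apply Lemma 1 to one summand at a time, starting from the vector $\lambda\big(\Delta_i^{(k)},(\sum_{j\le i}W_j^{(k)})^{1/2}\big)\in\mathbb R^{d+1}$, and then use (5). On $\{I\ge i\}$ this yields

$$\mathbb E\big[\cosh(\lambda Z_i^{(k)})\mid\mathcal F_{i-1}\big]\le e^{\lambda^2V_i}\cosh(\lambda Z_{i-1}^{(k)}),\qquad V_i:=13\theta^2r_k^2+\frac1K\sum_{l\le k}c_l^2W_i^{(l)}.$$

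Thus $\cosh(\lambda Z_i^{(k)})\exp(-\lambda^2\sum_{j\le i}V_j)$, stopped at $I$, is a supermartingale starting from 1. By (7) and (8),

$$\lambda^2\sum_{i\le I}V_i\le\Lambda^2\Big(13m\theta^2d^2+\frac4K\Big)<1.$$

It follows that $\mathbb E\cosh(\lambda Z_I^{(k)})\le e$, and so $\mathbb P(Z_I^{(k)}>\rho_k)\le2e^{1-\Lambda}$. A union bound over $k$ finishes the proof. □

**Theorem 1.** *Suppose N1 and N2 hold. With probability at least $1-1/(10m)$, Algorithm 1 returns $z$ with $\max_i\|z_i-t_i^*\|\le\varepsilon$. It uses $O(d\sqrt m\,\Lambda^2)$ rounds, each with $O(\Lambda^3)$ evaluations of values and Jacobians.*

*Proof.* In Step 2, an accepted point is uniform in the required ball, independently of the previous draws. So the algorithm can be coupled with (3)–(4) until it fails, by supplying fresh draws after a failure.

At $k=-1$ the required ball lies in the sampled ball, because $\|z_{i-1}^{(0)}\|\le2R=\rho_0$. For $k\ge0$ the same holds whenever $\|s_{i-1}^{(k)}\|\le\rho_k$. The ratio of the volumes is then at least

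$$q^d(1+1/d)^{-d}\ge(1-\theta d)/e>0.3.$$

A list therefore fails with probability at most $0.7^{3\Lambda}\le e^{-\Lambda}$. Hence, outside an event of probability $O(mKTe^{-\Lambda})$, the algorithm does not fail and the bounds of Lemma 2 hold. This probability is at most $1/(10m)$ when $C_0$ is large.

The average in (4) then has norm at most $2\rho_k$. Taking $k=T$ in (4) gives

$$\|z_i^{(T)}-\phi_i(z_{i-1}^{(T)})\|\le\frac{3\rho_T}{\theta}+r_T\le\frac{4\rho_T}{\theta}.$$

By N1 and induction on $i$, for large $C_0$,

$$\|z_i^{(T)}-t_i^*\|\le\frac{4m\rho_T}{\theta}\le48\,m^{3/2}d\Lambda R\,e^{-\Lambda/2}\le\varepsilon.$$

There are $T+2$ rounds, each with $(K+1)\lceil3\Lambda\rceil$ evaluations. □

*Remark 2.* If $t^*$ lies in a closed convex set $B$, the projection of $z$ onto $B$ has residual at most $2\sqrt m\,\varepsilon$.

## 4 | LOWER BOUND ON SOME WORST-CASE TEST PROBLEMS

The auxiliary symbols of Sections 2 and 3 are not used again. A *key* is an element of $\{0,1\}^w$. Each test problem hides a chain of keys $\kappa_0,\dots,\kappa_D$, where $\kappa_0$ is public and the others are independent and uniform.

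We need three tools. The first is Gilbert's greedy code [16], converted into vectors as in deterministic compressive sensing [17].

**Lemma 3.** *For integers $A,k\ge1$ there are $2^A$ words of length $kA$ over $6k$ letters, any two of which agree in fewer than $A$ positions. Consequently, there are $2^A$ unit vectors in $\mathbb R^{6k^2A}$ with pairwise inner products in $[0,1/k]$.*

*Proof.* The fraction of words that agree with a given word in at least $A$ positions is at most $\binom{kA}{A}(6k)^{-A}\le(e/6)^A<2^{-A}$. A greedy choice therefore gives $2^A$ words. For the vectors, replace each letter by its indicator vector and normalize. □

The second tool is the usual round-by-round argument for parallel lower bounds [9, 10].

**Lemma 4.** *Let $G_1,\dots,G_D=G$ be maps such that $G_k$ depends only on $\kappa_1,\dots,\kappa_k$. Suppose each point $t$ has a set $S(t)$ of at most $H$ keys, not depending on the chain, such that $G_k$ and $G$ give the same answer at $t$ whenever none of $\kappa_k,\dots,\kappa_{D-1}$ belongs to $S(t)$. Then a method using fewer than $D$ rounds of at most $Q$ evaluations identifies $\kappa_D$ with probability at most $(D^2QH+1)2^{-w}$.*

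*Proof.* Fix the method's randomness, and consider an auxiliary run in which round $k$ is answered by $G_k$. The points of round $k$ depend only on $\kappa_1,\dots,\kappa_{k-1}$. By a union bound, this run coincides with the true run except with probability $D^2QH2^{-w}$. Its output is independent of $\kappa_D$. □

The third tool rests on Kirszbraun's theorem [18]: a nonexpansive map from a subset of a Euclidean space into a Euclidean space has a nonexpansive extension to the whole space.

**Lemma 5.** *Let $(x_\omega)$ and $(y_\omega)$ be finite families of unit vectors with $\langle x_\omega,x_{\omega'}\rangle\le\rho<1$ and $\langle y_\omega,y_{\omega'}\rangle\ge0$ for $\omega\ne\omega'$, where $\rho\ge0$. For each $a>0$ there is a nonexpansive map that fixes the origin and sends*

$$a(x_\omega,0,0)\longmapsto a\big(0,\sqrt{1-\rho}\,y_\omega,\sqrt\rho\big)\quad\text{for all }\omega.$$

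*Proof.* This assignment preserves norms and does not decrease inner products. It is therefore nonexpansive on these points and the origin, and it extends. □

We call this map a *transfer with loss $\rho$*.

The idea of the construction is as follows. Hiding one key transition moves a fraction $\gamma$ of the squared norm into a coordinate that carries no key. A direct chain would therefore fade after about $1/\gamma$ transitions. We let a codeword choose *which* coordinates receive this exhaust. The exhaust then encodes an earlier key and can be processed again. Doing so at every scale gives a long chain. The use of codes to keep different histories apart was suggested by tree codes [19].

### 4.1 | Construction

Fix $c>6$ and $\beta>0$, and let $m$ be large. Put

$$w=\lceil(\beta+4)\log_2m\rceil,\quad A=(\lceil\ln m\rceil+2)w,\quad b=\lceil(\ln m)^{c/6-1}\rceil,\quad \gamma=\frac1{4b},\quad\eta=\frac{\gamma^2}2,$$

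$$r=8A,\quad J=\lceil\log_4(16b)\rceil,\quad N=48Jb^2r,\quad h=\Big\lfloor\frac{\ln m}{\ln(2N)}\Big\rfloor,\quad D=b^h.$$

A *label* is a nonempty string of at most $h+1$ keys. There are at most $2^A$ labels. Lemma 3 assigns to each label $L$:

- a unit vector $v(L)\in\mathbb R^{d_0}$, where $d_0=O(b^4A)$, with pairwise inner products in $[0,\eta]$;
- a word $\chi_L(i,j)\in\{1,\dots,48b\}$, where $i\le b$ and $j\le r$, with fewer than $A$ agreements between different words.

A *register* consists of a *signal part* in $\mathbb R^{d_0}$ and one *exhaust coordinate*. A *bank* consists of $Jb$ scalar *waste coordinates* and $N$ registers indexed by $(p,i,j,l)$, where $p\le J$, $i\le b$, $j\le r$ and $l\le48b$. The state space $\mathbb R^d$ consists of a root register and banks $1,\dots,h$.

We define a tree of *routines*. A routine of level $\ell$ has its own register, an amplitude $a>0$ and a key interval $[s,s+b^\ell]$. It is a sequence of nonexpansive maps acting on its register and on banks $1,\dots,\ell$. Each map fixes the origin of these coordinates and leaves all other coordinates unchanged. The root has level $h$, amplitude 1 and interval $[0,D]$.

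Some routines are *active*. An active routine has a label $L$ of length $h-\ell+1$ that ends in $\kappa_s$. The root is active, with label $(\kappa_0)$. Let $L^+$ be $L$ with its last key replaced by $\kappa_{s+b^\ell}$. We require that an active routine, started with zero in banks $1,\dots,\ell$, restore these zeros and change its register by

$$a\big(v(L),0\big)\longmapsto a\big(\sqrt{1-\gamma}\,v(L^+),\sqrt\gamma\big). \tag{9}$$

**Level 0.** An inactive routine is the single *default map* $y\mapsto(0,\sqrt\gamma\,\|y\|)$ on its register. For an active one, put $\bar v=(v(L),0)$. If $\langle y,\bar v\rangle\le\gamma\|y\|$, the squared distance from the default value at $y$ to the right side of (9) is

$$\gamma\|y\|^2-2a\gamma\|y\|+a^2\le\|y-a\bar v\|^2.$$

By Kirszbraun's theorem, there is a nonexpansive map that satisfies (9) and equals the default map at all such $y$. We fix one for each $(a,L,L^+)$.

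**Level $\ell\ge1$.** The routine has one child for each register of bank $\ell$. It runs passes $p=1,\dots,J$, each with stages $i=1,\dots,b$. Stage $(p,i)$ applies one transfer and then runs the children $(p,i,j,l)$, for all $j,l$, one after another. These children have interval $[s+(i-1)b^{\ell-1},\,s+ib^{\ell-1}]$ and amplitude $a\sqrt{E_{p,i}/r}$, where

$$E_{1,1}=1-\eta,\quad E_{p,i+1}=(1-\eta)(1-\gamma)E_{p,i},\quad X_p=\gamma\sum_{i=1}^bE_{p,i},\quad E_{p+1,1}=(1-\gamma)X_p.$$

Since $b\gamma=1/4$ and $\eta\le\gamma$,

$$E_{p,1}/2\le E_{p,i}\le E_{p,1}\le4^{1-p},\qquad X_p\le4^{-p}. \tag{10}$$

For any label $L$ of length $h-\ell+1$ and any key $\tau$, define two unit vectors in bank $\ell$:

- $x_{p,i}(L,\tau)$ has $v(L,\tau)/\sqrt r$ in the signal part of each register $(p,i,j,\chi_L(i,j))$, $j\le r$;
- $y_p(L)$ has $\sqrt{\gamma E_{p,i}/(rX_p)}$ in the exhaust coordinate of each register $(p,i,j,\chi_L(i,j))$, $i\le b$, $j\le r$.

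All other entries are zero. For fixed $(p,i)$, distinct vectors $x_{p,i}(L,\tau)$ have inner products in $[0,\eta]$. For $L\ne L'$, (10) gives

$$\langle y_p(L),y_p(L')\rangle\le\frac{2A}{br}=\gamma.$$

Let $\operatorname{last}(L)$ be the last key of $L$. Lemma 5 provides the following transfers, each defined for all $L$ and $\tau$ and each using its own waste coordinate.

| Stage | Source | Target | Loss |
|---|---|---|---|
| $(1,1)$ | $a\,v(L)$ in the routine's register | $a\sqrt{E_{1,1}}\,x_{1,1}(L,\operatorname{last}(L))$ | $\eta$ |
| $(p,1)$, $p>1$ | $a\sqrt{X_{p-1}}\,y_{p-1}(L)$ | $a\sqrt{E_{p,1}}\,x_{p,1}(L,\operatorname{last}(L))$ | $\gamma$ |
| $(p,i)$, $i>1$ | $a\sqrt{(1-\gamma)E_{p,i-1}}\,x_{p,i-1}(L,\tau)$ | $a\sqrt{E_{p,i}}\,x_{p,i}(L,\tau)$ | $\eta$ |

The routine ends with a closing transfer, constructed in the next proof. If the routine is active with label $L$, put $\tau_i=\kappa_{s+ib^{\ell-1}}$. Its active children are those indexed by $(p,i,j,\chi_L(i,j))$, with label $(L,\tau_{i-1})$.

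**Lemma 6.** *The closing transfers can be chosen independently of the chain so that every active routine satisfies (9).*

*Proof.* We use induction on the level. Inactive children receive zero and return zero. The active children of stage $(p,i)$ replace the signal $a\sqrt{E_{p,i}}\,x_{p,i}(L,\tau_{i-1})$ by $a\sqrt{(1-\gamma)E_{p,i}}\,x_{p,i}(L,\tau_i)$. Over pass $p$ they produce the exhaust $a\sqrt{X_p}\,y_p(L)$. Every transfer therefore receives the source listed in the table.

After the last pass, the routine's register is zero and bank $\ell$ contains $a\,u(L,\tau_b)$, where

$$u(L,\tau):=\sum_{p=1}^J\sqrt{(1-\gamma)E_{p,b}}\,x_{p,b}(L,\tau)+\sqrt{X_J}\,y_J(L)+\omega.$$

The terms occupy disjoint coordinates, and the waste vector $\omega$ does not depend on $(L,\tau)$. All steps preserve the norm, so $u(L,\tau)$ is a unit vector. By (10),

$$\|\omega\|^2\le\tfrac43b\eta+\tfrac13\gamma=\tfrac12\gamma,\qquad X_J\le\tfrac14\gamma.$$

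For distinct pairs $(L,\tau)$, the vectors $u(L,\tau)$ thus have inner products at most $\eta+3\gamma/4\le\gamma$. Take the transfer with loss $\gamma$ from $u(L,\tau)$ to $v(L')$ in the routine's register, where $L'$ is $L$ with its last key replaced by $\tau$. Put the loss in that register's exhaust coordinate. This clears the bank and gives (9). □

### 4.2 | The lower bound

**Theorem 2.** *Let $c>6$, $\alpha<\frac12-\frac3c$ and $\beta>0$. For all large $m$ there is a finite family of systems (2) with $d\le(\ln m)^c$, satisfying N1 and N2 with $R=1$, that has the following property. Every randomized method using at most $m^\alpha$ rounds of at most $m^\beta$ evaluations returns a point with $\|t_m-t_m^*\|\le1/2$ with probability at most $1/m$ on some member of the family. The same holds for the goal $\|G(t)\|\le1/(2\sqrt m)$.*

*Proof.* A routine has $N$ children and $Jb+1<N$ transfers. The root routine therefore has fewer than $(2N)^h\le m$ maps. Let $\phi_1$ be the constant state with $(v(\kappa_0),0)$ in the root register and zeros elsewhere. Follow it by the root routine, and pad with identity maps. Since these maps fix the origin, $\|t_i^*\|\le1$.

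We have $N=(\ln m)^{c/3+o(1)}$ and $hJ=O(\ln m)$. Hence

$$D=m^{1/2-3/c+o(1)}>m^\alpha,\qquad d=O(hNd_0)=O\big((\ln m)^{c-1}\big).$$

By Lemma 6, the root register of $t_m^*$ is $(\sqrt{1-\gamma}\,v(\kappa_D),\sqrt\gamma)$. For different keys these vectors are more than 1 apart, so a successful output identifies $\kappa_D$. The residual goal implies the distance goal, because $\|t_m-t_m^*\|\le\sum_i\|g_i(t)\|\le\sqrt m\,\|G(t)\|$.

Only the active routines of level 0 give maps that depend on the chain. Define $G_k$ by replacing those with interval $[j-1,j]$, $j>k$, by default maps. Then $G_k$ depends only on $\kappa_1,\dots,\kappa_k$.

Suppose $y\ne0$ and that $M$ labels satisfy $\langle y,(v(L),0)\rangle\ge\gamma\|y\|$. Summing over these labels gives

$$M^2\gamma^2\le\Big\|\sum v(L)\Big\|^2\le M+M^2\eta,$$

so $M\le2/\gamma^2$. Given $t$, let $S(t)$ consist of the last keys of all such labels, as $y$ ranges over the nonzero arguments that $t$ supplies to the level-0 maps. Then $|S(t)|\le32b^2m$.

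Consider an active level-0 map with interval $[j-1,j]$, and suppose $\kappa_{j-1}\notin S(t)$. If its argument $y$ is nonzero, the map equals the default map near $y$. If $y=0$, both maps vanish and neither is differentiable, since both equal $(0,\sqrt\gamma\,\|y\|)$ on $\bar v^\perp$. In either case the answers agree.

Lemma 4 now applies. Since $D^2\le m$, the success probability averaged over the chain is at most $(32b^2m^{\beta+2}+1)2^{-w}\le1/m$. □

*Remark 3.* Let $\lambda=1-1/m$ and replace $\phi_i(y)$ by $\lambda^i\phi_i(\lambda^{1-i}y)$. The new maps are $\lambda$-contractions, the trajectory is $\lambda^it_i^*$, and the available information is unchanged. With both tolerances divided by 4, Theorem 2 therefore holds for systems that are strongly monotone with modulus $1/m$.

## 5 | APPLICATION IN SIGNAL SMOOTHING

### 5.1 | General description

The Jacobian of (2) is not symmetric, and one might hope that banded gradient systems are easier. Consider the smoothing of a signal with $m$ samples and $d$ channels:

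$$\min_t\ f(t)+\frac\mu2\|t\|^2,\qquad f(t):=\sum_{i=1}^mf_i(t_i)+\frac12\sum_{i=1}^{m-1}\|P_i(t_{i+1}-t_i)\|^2. \tag{11}$$

Each $f_i$ is convex with a 2-Lipschitz gradient, each $P_i$ is a known coordinate projection, and $\mu=n^{-2}$. The map $G(t)=\nabla f(t)+\mu t$ is block tridiagonal, 7-Lipschitz and $\mu$-strongly monotone. In this section an evaluation may return $G$ on the whole ball of radius $1/(2n)$ about the query point.

We again route keys by codewords, now using convex cones in place of transfers. Fix $c>3$ and $\beta>0$, keep $w=\lceil(\beta+4)\log_2m\rceil$, and redefine

$$b=\lceil(\ln m)^{(c-3)/4}\rceil,\quad\eta=\frac1{12b},\quad r=5w,\quad N=30b^2r,\quad h=\Big\lfloor\frac{\ln m}{\ln N}\Big\rfloor,\quad D=b^h.$$

Lemma 3 gives words $\chi_\sigma(i,j)\in\{1,\dots,30b\}$, $i\le b$, $j\le r$, indexed by keys $\sigma$, with fewer than $w$ pairwise agreements. It also gives unit vectors $v(\sigma,\tau)$, indexed by pairs of keys, with pairwise inner products in $[0,\eta]$. In $\mathbb R^{d_0}$, with $d_0=1+3456b^2w$, put

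$$u(\sigma,\tau):=\big(1,v(\sigma,\sigma),v(\sigma,\tau)\big),\qquad \psi_{\sigma\tau}:=\big(-4\eta,(1+4\eta)v(\sigma,\sigma),-v(\sigma,\tau)\big).$$

Then $\|\psi_{\sigma\tau}\|\le2$ and

$$\langle\psi_{\sigma\tau},u(\sigma',\tau')\rangle\in\begin{cases}\{0\},&\sigma'=\sigma,\ \tau'=\tau,\\ [1-\eta,1],&\sigma'=\sigma,\ \tau'\ne\tau,\\ [-5\eta,-2\eta],&\sigma'\ne\sigma.\end{cases} \tag{12}$$

Let $C$ be the cone generated by all $u(\sigma,\tau)$. Let $\mathcal K\subset(\mathbb R^{d_0})^{1+N}$ be the cone with one generator for each key sequence $(\sigma_0,\dots,\sigma_b)$, namely

$$z_0=u(\sigma_0,\sigma_b),\qquad z_{ijl}=\begin{cases}u(\sigma_{i-1},\sigma_i),&l=\chi_{\sigma_0}(i,j),\\0,&\text{otherwise.}\end{cases}$$

**Lemma 7.** *(a) For $z\in C$, at most $1/\eta$ keys $\sigma$ satisfy $\langle\psi_{\sigma\tau},z\rangle>0$ for some $\tau$.*

*(b) For all keys $\tau_0,\dots,\tau_b$ and all $z\in\mathcal K$,*

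$$\langle\psi_{\tau_0\tau_b},z_0\rangle\le\frac2r\sum_{i,j}\big\langle\psi_{\tau_{i-1}\tau_i},z_{i,j,\chi_{\tau_0}(i,j)}\big\rangle.$$

*Proof.* (a) Fix a representation of $z$ as a nonnegative combination of generators. By (12), the generators with first key $\sigma$ must carry more than a fraction $2\eta/(1+2\eta)\ge\eta$ of the total weight.

(b) It suffices to check generators. If $\sigma_0\ne\tau_0$, the left side is at most $-2\eta$. The sum has fewer than $w$ nonzero terms, so the right side is at least $-10\eta w/r=-2\eta$. If the two sequences are equal, both sides vanish. In the remaining case $\sigma_0=\tau_0$ and there is a first index at which they differ. The right side is then at least $2(1-5b\eta)>1$, while the left side is at most 1. □

Take a complete $N$-ary tree of depth $h$, with the children of each node indexed by $(i,j,l)$. The root is active and has interval $[0,D]$. An active node $\nu$ with interval $[s,s']$ has active children $(i,j,\chi_{\kappa_s}(i,j))$, whose interval is the $i$th of $b$ equal parts of $[s,s']$. Write $\psi_\nu=\psi_{\kappa_s\kappa_{s'}}$.

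Number the leaves in depth-first order. For $i\le N^h$, the block $t_i$ holds a vector in $\mathbb R^{d_0}$ for the root and one for every child of an ancestor of leaf $i$. Thus $d=d_0(1+hN)$. The copies belonging to a node $\nu$ of depth $|\nu|$ lie in at most $N^{h+1-|\nu|}$ consecutive blocks, and we place them in the same channels. The *home* of $\nu$ is the block of the first leaf in its subtree. Define $2f$ as the sum of:

1. the squared differences between consecutive copies of each node;
2. for each internal node, the squared distance to $\mathcal K$ from its own and its children's copies in its home;
3. for each leaf, the squared distance from its home copy to $C$ if it is inactive, and to $C\cap\{z:\langle\psi_\nu,z\rangle\le1/n\}$ if it is active;
4. the squared distance from the root's home copy to $S_0:=\operatorname{conv}\{u(\kappa_0,\tau)\}_\tau$.

Each copy occurs in at most two terms of types 2–4. Hence $f$ has the form (11).

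### 5.2 | The lower bound

**Lemma 8.** *The zero of $G$ has norm at most $\sqrt n$, and any $t$ with $\|G(t)\|\le n^{-2}$ determines $\kappa_D$.*

*Proof.* Let $t^\circ$ assign $u(\kappa_s,\kappa_{s'})$ to every copy of an active node with interval $[s,s']$, and zero to everything else. Then $f(t^\circ)=0$ and $\|t^\circ\|^2\le3n/d_0$. Comparing objective values gives $\|t^*\|\le\|t^\circ\|\le\sqrt n$. By strong convexity,

$$2f(t)\le\mu\|t^\circ\|^2+\|G(t)\|^2/\mu\le\frac4{nd_0}. \tag{13}$$

Let $\bar z_\nu$ be the $\nu$-component of the nearest point in the distance term of $\nu$, of type 2 or 3. Let $\hat z_\nu$ be the $\nu$-component of the nearest point in its parent's term, using the type-4 term for the root. Apply Lemma 7(b) down the tree, with $\|\psi_\nu\|\le2$. There are $(br)^j$ active nodes of depth $j$, so

$$\langle\psi_{\rm root},\hat z_{\rm root}\rangle\le\frac{(2b)^h}n+2\sum_{\nu\text{ active}}\Big(\frac2r\Big)^{|\nu|}\|\hat z_\nu-\bar z_\nu\|. \tag{14}$$

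The difference $\hat z_\nu-\bar z_\nu$ is a sum of at most $2N^{h+1-|\nu|}$ vectors, namely two projection errors and differences of consecutive copies. Over all nodes, the squared norms of these vectors add up to at most $2f(t)$. By Cauchy–Schwarz, (13) and $N^{h+1}\le n/d_0$, the sum in (14) is at most

$$\Big(2f(t)\cdot2N^{h+1}\sum_{j\ge0}\Big(\frac{4b}{rN}\Big)^j\Big)^{1/2}\le\frac4{d_0}.$$

Also $(2b)^h\le n/d_0$, so the left side of (14) is at most $9/d_0<1/4$. By (12), every representation of $\hat z_{\rm root}$ as a convex combination of the $u(\kappa_0,\tau)$ gives weight greater than $1/2$ to $\tau=\kappa_D$. The point $\hat z_{\rm root}$ is computed from $t$ without knowledge of the chain. □

**Theorem 3.** *Let $c>3$, $\alpha<\frac12-\frac1{c-1}$ and $\beta>0$. For all large $m$ there is a finite family of problems (11), with $d\le(\ln m)^c$ and $\|t^*\|\le\sqrt n$, that has the following property. Every randomized method using at most $m^\alpha$ rounds of at most $m^\beta$ evaluations finds $t$ with $\|G(t)\|\le n^{-2}$ with probability at most $1/m$ on some member of the family.*

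*Proof.* Both $N$ and $d_0$ are of order $(\ln m)^{(c-1)/2}$, and $h=o(\ln m)$. For large $m$ this gives $d\le(\ln m)^c$ and $D=m^{1/2-1/(c-1)+o(1)}>m^\alpha$.

Define $G_k$ by treating the leaves with interval $[j-1,j]$, $j>k$, as inactive. Let $y$ be the home copy of an active leaf $\nu$, and let $P_C$ denote projection onto $C$. If $\langle\psi_\nu,P_Cy\rangle\le0$, then $\langle\psi_\nu,P_Cy'\rangle\le1/n$ whenever $\|y'-y\|\le1/(2n)$. The active and inactive terms then have the same gradient throughout this ball.

Let $S(t)$ collect the keys counted in Lemma 7(a) for $z=P_Cy$, over all leaves. Lemma 4 applies with $H=12bm$. Together with Lemma 8 and $D^2\le m$, it bounds the average success probability by $(12bm^{\beta+2}+1)2^{-w}\le1/m$. □

## 6 | CONCLUSIONS

Nonexpansive recursions of length $m$ and polylogarithmic dimension can be solved by a randomized method with $m^{1/2+o(1)}$ evaluations of values and Jacobians, at inverse-polynomial relative accuracy. No smaller exponent works for all polylogarithmic dimensions. The lower exponent also approaches $1/2$ for strongly convex block tridiagonal problems with polylogarithmic blocks. A narrow band alone therefore cannot guarantee the nearly dimension-free counts seen on standard benchmarks.

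Three questions are not settled here: the complexity for fixed block size, a derivative-free version of Theorem 1, and a matching upper bound for (11).
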